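# Minimax exponents for the conditional covariance matrix of a ρ-mixing time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\boldsymbol X_t,Y_t)$ be a bounded stationary series with a scalar response. We study the minimax mean squared error for the entries of $\operatorname{Cov}(\mathbb E[\boldsymbol X|Y])$. The densities of the pairs $(X_i,Y)$ are $\beta$-Hölder in $y$, the density of $Y$ is unknown and bounded below, and the maximal correlation between past and future at lag $t$ is at most $Mt^{-\gamma}$. For all $\beta,\gamma>0$, we prove that the risk is $n^{-r+o(1)}$, where
$$r=\min\Big\{1,\ \frac{8\beta}{4\beta+1},\ \frac{4\beta(1+\gamma)}{2\beta+1},\ \frac{\beta(5+2\gamma)}{2\beta+1}\Big\}.$$
The elbow therefore lies at $\beta=\max\{1/4,1/(2+4\gamma)\}$. The exponents of independent sampling hold for every $\beta$ if and only if $\gamma\ge3/2$.

## 1. Introduction

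Consider a response $Y\in\mathbb R$ that depends on a vector $\boldsymbol X\in\mathbb R^p$ through a few linear combinations,
$$Y=\varphi(\nu_1^\top\boldsymbol X,\dots,\nu_d^\top\boldsymbol X,\varepsilon).$$
Sliced inverse regression (Li, 1991) recovers the directions from the matrix
$$\Sigma=\operatorname{Cov}(\mathbb E[\boldsymbol X|Y])=(\sigma_{ij})_{p\times p}.$$

Loubes, Marteau and Solís (2013) study the kernel estimator of Zhu and Fang (1996) for independent observations with $\beta$-Hölder densities. Their bound on the mean squared error of an entry is $1/n$ for $\beta\ge2$ and $(\log^2n/n)^{2\beta/(\beta+2)}$ otherwise. They then propose to use the estimator on time series, following Becker and Fried (2003). This raises two questions: how far can the elbow at $\beta=2$ be lowered, and does the answer remain the same for a time series?

For independent data, the theory of integral functionals gives an elbow at $1/4$ and the rate $n^{-8\beta/(4\beta+1)}$ below it. See Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996) and, for conditional covariances, Robins et al. (2008, 2009).

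For dependent data, Loubes and Yao (2013) prove consistency of kernel inverse regression under strong mixing. Källberg and Seleznjev (2013) treat quadratic density functionals under $m$-dependence. Dehling and Wendler (2010) and Han (2018) bound U-statistics of mixing sequences. Deb and Mukherjee (2024) show that many nonparametric rates survive slow mixing. These results do not determine the minimax exponent for $\sigma_{ij}$.

Our aim is to find this exponent for every smoothness and every polynomial rate of ρ-mixing. Under any such rate, sample means have variances of the same order as under independence (Ibragimov, 1975). For $\sigma_{ij}$ we find two additional regimes. The upper bound rests on a multiscale inequality for bilinear forms. The lower bound rests on a stationary scheme for sampling without replacement, whose negative correlations are cancelled by rare bursts of repetitions.

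Section 2 describes the estimator. Section 3 gives the assumptions and the results, and Section 4 interprets them for sliced inverse regression. Section 5 concludes. The proofs are in Section 6.

## 2. Methodology for conditional covariance estimation from one trajectory

We observe $Z_t=(\boldsymbol X_t,Y_t)\in[-1,1]^p\times[0,1]$, $t=1,\dots,n$, from a strictly stationary sequence indexed by $\mathbb Z$. Let $f_i$ be the density of $(X_i,Y)$, let $f_Y$ be that of $Y$, and put $g_i(y)=\int xf_i(x,y)\,dx$. Fix $i,j$, possibly equal. With $v=(g_i,g_j,f_Y)$ and $\Psi(x)=x_1x_2/x_3$,
$$\sigma_{ij}=\tau-\mathbb EX_i\,\mathbb EX_j,\qquad \tau=\int_0^1\Psi(v(y))\,dy .$$

Let $N$ be the largest power of $4$ with $7N\le n$. Take four time intervals of length $N$, separated by gaps of length $N$, in the order $I_1,I_0,I_2,I_3$. Divide $[0,1]$ into $m$ equal cells and define
$$\hat v_{b,m}(y)=\frac mN\sum_{t\in I_b}(X_{it},X_{jt},1)\,\mathbf 1\{Y_t\text{ is in the cell of }y\}.$$
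Its expectation $v_m$ is the function of cell averages of $v$.

Let $k_0\le k_1\le k$ be powers of two. The pilot $\tilde v$ is the pointwise projection of $\hat v_{0,k_0}$ onto a box $\mathcal B$ containing the values of $v$. Writing $w_{b,m}=\hat v_{b,m}-\tilde v$, we set
$$\hat\tau=\int_0^1\Big\{\Psi(\tilde v)+\tfrac12\Psi'(\tilde v)[w_{1,k}+w_{2,k}]+\tfrac12\Psi''(\tilde v)[w_{1,k},w_{2,k}]+\tfrac16\Psi'''(\tilde v)[w_{1,k_1},w_{2,k_1},w_{3,k_1}]\Big\}dy$$
and $\hat\sigma_{ij}=\hat\tau-\bar X_i\bar X_j$, where the bars denote sample means.

Taylor corrections of this kind come from Birgé and Massart (1995) and Kerkyacharian and Picard (1996). Here the four subsamples remain dependent, and the analysis uses the position of $I_0$ between $I_1$ and $I_2$.

## 3. Main theoretical results

### 3.1. Assumptions

Fix $\beta,\gamma,L,M>0$ and $0<\eta<1$. The constants $c,C>0$ may change from line to line. They never depend on $n,p,i,j$ or on the law of the series. Throughout, $n$ is sufficiently large.

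Let $\mathcal H(\beta,L)$ be the class of $\lfloor\beta\rfloor$ times differentiable functions on $[0,1]$ such that $|\phi^{(\lfloor\beta\rfloor)}(y)-\phi^{(\lfloor\beta\rfloor)}(y')|\le L|y-y'|^{\beta-\lfloor\beta\rfloor}$. Define
$$\rho(t)=\sup\big\{|\operatorname{Corr}(F,G)|:\ F\in L^2(Z_s,\,s\le0),\ G\in L^2(Z_s,\,s\ge t)\big\}.$$

**Assumption 1.** For all $i$ and $x$, $f_i(x,\cdot)\in\mathcal H(\beta,L)$.

**Assumption 2.** $f_Y\ge\eta$ on $[0,1]$.

**Assumption 3.** $\rho(t)\le Mt^{-\gamma}$ for all $t\ge1$.

The first two assumptions are those of Loubes, Marteau and Solís, and the third replaces independence. We write $\mathcal P$ for the class of laws satisfying all three.

**Remark 1.** Put $\bar\beta=\min(\beta,1/2)$. For $\phi\in\mathcal H(\beta,L)$, the supremum norm and the $\bar\beta$-Hölder seminorm are at most $C(L+\int|\phi|)$. To see this, subtract a Taylor polynomial and use the equivalence of norms on polynomials. Integrating in $x$ gives $|v(y)-v(y')|\le C|y-y'|^{\bar\beta}$. It also allows us to take $\mathcal B=[-L',L']^2\times[\eta,L']$ with $L'=L'(\beta,L)$.

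### 3.2. Minimax rate for the matrix entries

Define
$$u=\min\Big\{1+\gamma,\ \frac54+\frac\gamma2\Big\},\qquad r=\min\Big\{1,\frac{8\beta}{4\beta+1},\frac{4\beta u}{2\beta+1}\Big\},\qquad \beta_*=\max\Big\{\frac14,\frac1{2+4\gamma}\Big\}.$$
To tune the estimator, put
$$\kappa=N^{1/(2\bar\beta+1)},\qquad \theta=\min\Big\{u,\frac{4\bar\beta+2}{4\bar\beta+1}\Big\}\in(1,2).$$
Let $k_0,k_1,k$ be the largest powers of two not exceeding $\kappa$, $\max(\kappa,\kappa^{\theta-1/2})$ and $\kappa^\theta$, respectively.

**Theorem 1.** *Let $\mathcal P$ be the class defined by Assumptions 1–3, and let the infima below run over all estimators based on $Z_1,\dots,Z_n$.*

- *If $\beta>\beta_*$, then*
$$\frac cn\le\inf_T\sup_{\mathcal P}\mathbb E(T-\sigma_{ij})^2\le\sup_{\mathcal P}\mathbb E(\hat\sigma_{ij}-\sigma_{ij})^2\le\frac Cn .$$
- *If $\beta\le\beta_*$, then for every $\epsilon>0$,*
$$\frac{c\,n^{-r}}{\log^7n}\le\inf_T\sup_{\mathcal P}\mathbb E(T-\sigma_{ij})^2\le\sup_{\mathcal P}\mathbb E(\hat\sigma_{ij}-\sigma_{ij})^2\le C_\epsilon n^{-r+\epsilon}.$$

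The proof is in the Appendix. For $\beta<\beta_*$ we have $r<1$, and there are three regimes.

| Mixing exponent | Risk exponent $r$ |
|---|---|
| $\gamma\le\frac12$ | $\dfrac{4\beta(1+\gamma)}{2\beta+1}$ |
| $\frac12<\gamma<\frac{3-4\beta}{2+8\beta}$ | $\dfrac{\beta(5+2\gamma)}{2\beta+1}$ |
| all remaining $\gamma$ | $\dfrac{8\beta}{4\beta+1}$ |

Only the last row is the exponent of independent sampling. For every $\gamma>0$ and $\beta<2$, the exponent $r$ exceeds $2\beta/(\beta+2)$, and Theorem 1 shows that it cannot be increased further.

### 3.3. Estimation of the whole matrix

For fixed $p$, summing over the entries shows that the squared Frobenius risk also has exponent $r$. For large $p$ we use banding (Bickel and Levina, 2008), with $\hat\Sigma_m=(\hat\sigma_{ij}\mathbf 1\{|i-j|\le m\})$. Let $\psi_n=1/n$ if $\beta>\beta_*$, and $\psi_n=n^{-r+\epsilon}$ with a fixed $\epsilon\in(0,r)$ otherwise.

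**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $|\sigma_{ij}|\le M_1|i-j|^{-\alpha-1}$ for $i\ne j$, where $\alpha>0$. For $m=\min\{p,\lceil\psi_n^{-1/(2\alpha+2)}\rceil\}$,*
$$\frac1p\,\mathbb E\|\hat\Sigma_m-\Sigma\|_F^2\le C\min\big\{\psi_n^{(2\alpha+1)/(2\alpha+2)},\ p\psi_n\big\}.$$

Thus the matrix bound that Loubes, Marteau and Solís state for independent data and $\beta\ge2$ is attainable for time series whenever $\beta>\beta_*$. We make no claim of optimality in $p$.

## 4. Sliced inverse regression for time series

In applications the regressor often includes $q$ lags:
$$\widetilde{\boldsymbol X}_t=(\boldsymbol X_t,Y_{t-1},\boldsymbol X_{t-1},\dots,Y_{t-q},\boldsymbol X_{t-q}).$$
The mixing coefficient of $(\widetilde{\boldsymbol X}_t,Y_t)$ is at most $\rho(t-q)$ for $t>q$. For fixed $q$, our upper bounds therefore apply with the same $\gamma$, provided that the lagged coordinates satisfy Assumption 1.

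The lower bound already concerns the simplest structural question. Let $\beta<1/2$ and $\gamma<3/2$. Its proof, with $i=j$, gives series in $\mathcal P$ for which $Y_t$ depends on $\boldsymbol X_t$ through one coordinate, and $\Sigma$ has an eigenvalue of at least $n^{-2\beta u/(2\beta+1)}\log^{-4}n$. No test separates these series, with both error probabilities tending to zero, from an independent sample in which $Y$ is independent of $\boldsymbol X$.

Summable correlations do not remove the loss. If $1<\gamma<3/2$, every square integrable function of $Z_t$ has summable autocorrelations. The exponent is still smaller than under independence when $\beta$ is small enough.

## 5. Conclusion

We have determined the minimax exponent for the entries of $\Sigma$ under Assumptions 1–3, for all $\beta$ and $\gamma$. Above the elbow the bounds agree up to constants. At and below it they agree up to a factor $n^{o(1)}$, whose exact order remains open. The estimator uses the parameters of the class, and we have not studied adaptation.

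## 6. Appendix

We write $|\cdot|$ for a Euclidean norm and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. If two random vectors have maximal correlation at most $\rho$, summing over coordinates gives
$$|\mathbb E\langle F,G\rangle-\langle\mathbb EF,\mathbb EG\rangle|\le\rho\|F\|_2\|G\|_2.\tag{1}$$

An event holds *with overwhelming probability* if it fails with probability $O(N^{-A})$ for every $A$. All random quantities in the upper bound are bounded by a fixed power of $N$, so such failures are negligible in expectations. The number $\epsilon>0$ is arbitrarily small and may change from line to line. Constants may depend on $\epsilon$ and on the order of a moment.

### 6.1. Technical lemmas

For a random positive semidefinite matrix, put $[A]_q=(\mathbb E\operatorname{tr}A^q)^{1/q}$.

**Lemma 1.** *For each integer $q\ge4$ there are $\rho_q,C_q>0$ with the following property. Let $A,B$ be random positive semidefinite $d\times d$ matrices with maximal correlation at most $\rho_q$. If $\mathbb EA,\mathbb EB\preceq\mu I$ and $[A]_q,[B]_q\le x$, then*
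$$[A+B]_q\le3^{1/q}x+C_q\mu d^{1/q}.$$

The next lemma is a version of classical bounds (Ibragimov, 1975; Shao, 1995).

**Lemma 2.** *Let $(\xi_t)$ be a stationary, centered, bounded sequence of vectors satisfying Assumption 3. For every integer $q\ge4$, with constants independent of the dimension,*
$$\Big\|\sum_{t=1}^m\xi_t\Big\|_2\le C\sqrt m\,\|\xi_1\|_2,\qquad \Big\|\sum_{t=1}^m\xi_t\Big\|_q\le C\big(\sqrt m\,\|\xi_1\|_2+m^{2/q}\|\xi_1\|_q\big).$$

**Lemma 3.** *Suppose that Assumption 3 holds and $1\le k\le N^2$. Let $\xi_t=\xi(Z_t)$ be centered, of dimension at most $3k$, with $|\xi_t|^2\le Ck$ and $\mathbb E\xi_t\xi_t^\top\preceq CI$. Put $e_b=N^{-1}\sum_{t\in I_b}\xi_t$.*

*(a) If $\phi$ depends only on observations on one side of $I_b$, at distance at least $N$, then*
$$\|\langle\phi,e_b\rangle\|_2\le C\big(N^{-1/2}+\sqrt{kN^{-1-\gamma}}\big)\|\phi\|_4 .$$

*(b) If the matrix $D$ depends only on $(Z_t)_{t\in I_0}$ and $\|D\|_{\rm op}\le C$, then*
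$$\|\langle e_1,De_2\rangle\|_2\le CN^\epsilon\Big(\frac{\sqrt k}N+\frac k{N^u}\Big).$$

Part (a) alone would give (b) with $1+\gamma/2$ in place of $u$, which is too weak for Theorem 1.

**Lemma 4.** *Let $0<\gamma<3/2$ and $U=\lceil n^u\log^5n\rceil$. There is a strictly stationary sequence $(\mathcal A_t)$ of random subsets of $\{1,\dots,U\}$ such that:*

1. *$\mathcal A_t$ contains each element independently with probability $1/U$;*
2. *$(\mathcal A_t)$ satisfies Assumption 3;*
3. *$\mathcal A_1,\dots,\mathcal A_n$ are pairwise disjoint with probability at least $c$.*

For independent sets, the last property would require $U$ of order at least $n^2$, as in the birthday problem.

### 6.2. Proofs of theorems and lemmas

#### Proof of Theorem 1: upper bound

By Lemma 2, the sample means contribute $O(1/n)$ to the risk. Put $a=\kappa^{-\bar\beta}=\sqrt{\kappa/N}$. The tuning gives
$$k^{-2\bar\beta}\asymp k/N^\theta\asymp a^{2\theta},\qquad \sqrt k/N\le Ca^{2\theta},\qquad a\,k_1^{-2\bar\beta}\le Ca^{2\theta}.\tag{2}$$
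We shall prove
$$\|\hat\tau-\tau\|_2\le C(N^{-1/2}+N^\epsilon a^{2\theta}).\tag{3}$$
This suffices because $a^{4\theta}=N^{-4\bar\beta\theta/(2\bar\beta+1)}$. The number $4\bar\beta\theta/(2\bar\beta+1)$ equals $r$ if $\beta\le\beta_*$, and exceeds $1$ otherwise.

**Step 1: Preliminary bounds.** Regard $\mathbb R^3$-valued step functions on $m$ cells as vectors, with the inner product of $L^2[0,1]$. Since $f_Y$ is bounded, $e_{b,m}=\hat v_{b,m}-v_m$ has the form required in Lemma 3, with $m$ in place of $k$. Lemma 2 gives
$$\|e_{b,m}\|_q\le C\sqrt{m/N},\qquad \sup_y\|e_{b,m}(y)\|_q\le C\big(\sqrt{m/N}+N^{2/q}m/N\big).\tag{4}$$
For $m\in\{k_1,k\}$, put $\Delta_m=v_m-\tilde v$. Projection onto $\mathcal B$ is a contraction. Hence Remark 1 and (4), used with large $q$, give
$$\sup_y\|\Delta_m(y)\|_q\le Ca\quad\text{for every fixed }q.\tag{5}$$
We substitute $w_{b,m}=\Delta_m+e_{b,m}$ in $\hat\tau$ and expand. Derivatives of $\Psi$ are evaluated at $\tilde v$ unless stated otherwise.

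**Step 2: Terms without a factor $e$.** Their sum is
$$\int\Psi+\Psi'[\Delta_k]+\tfrac12\Psi''[\Delta_k,\Delta_k]+\tfrac16\Psi'''[\Delta_{k_1},\Delta_{k_1},\Delta_{k_1}].$$
The difference $\Delta_k-\Delta_{k_1}$ is $O(k_1^{-\bar\beta})$ and has mean zero on each of the $k_1$ cells. Replacing $\Delta_{k_1}$ by $\Delta_k$ therefore costs $O(ak_1^{-2\bar\beta})$ in $L^2$. After this replacement, Taylor's formula and (5) show that the sum is $\int\Psi(v_k)$ up to $O(a^4)$ in $L^2$. Also $\int\Psi(v_k)=\tau+O(k^{-2\bar\beta})$, because the linear term of the expansion at $v_k$ integrates to zero. All these errors are $O(a^{2\theta})$.

**Step 3: Terms with one factor $e$.** We have $\Psi'+\Psi''[\Delta_k,\cdot]=\Psi'(v_k)+O(|\Delta_k(y)|^2)$ pointwise. The deterministic coefficient $\Psi'(v_k)$ contributes $O(N^{-1/2})$ by Lemma 2. Each remaining coefficient $\phi$ depends only on the observations in $I_0$ and satisfies $\|\phi\|_4\le Ca^2$. As $\theta\le1+\gamma$, Lemma 3(a) bounds its contribution by
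$$Ca^2(N^{-1/2}+a^\theta)\le C(N^{-1/2}+a^{2\theta}).$$

**Step 4: The main quadratic term.** Apply Lemma 3(b), taking for $D$ multiplication by $\Psi''(\tilde v)$. By (2), the $L^2$ norm of $\int\Psi''[e_{1,k},e_{2,k}]$ is at most $CN^\epsilon a^{2\theta}$.

**Step 5: The remaining cubic terms.** If $\theta\le3/2$, then $k_1=k_0$. These terms are then $O(a^3)$ by (4), (5) and Hölder's inequality, which is enough.

Suppose that $\theta>3/2$. Write $e_b=e_{b,k_1}$ and $\lambda=k_1/N$, and note that $k\asymp k_1\sqrt\kappa$. By (4), (5) and a union bound over the cells, with overwhelming probability,
$$\sup_y|\Delta_{k_1}(y)|\le N^\epsilon a,\qquad\sup_y|e_b(y)|\le N^\epsilon(\sqrt\lambda+\lambda).\tag{6}$$
For $1\le b<b'\le3$, the interval $I_{b'}$ follows both $I_b$ and $I_0$. Lemma 3(a) gives
$$\Big\|\int\Psi'''[\Delta_{k_1},e_b,e_{b'}]\Big\|_2\le CN^\epsilon a\Big(\frac{\sqrt{k_1}}N+\frac{k_1}{N^{1+\gamma/2}}\Big)\le CN^\epsilon\Big(\frac{\sqrt k}N+\frac k{N^{3/2+\gamma/2}}\Big),$$
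which is at most $CN^\epsilon a^{2\theta}$.

For the last term, put $Q=\int|e_1(y)|^2|e_2(y)|^2dy$. We claim that $\|Q\|_2\le CN^\epsilon\lambda^2$. For $\lambda\le1$ this follows from (6). For $\lambda>1$, let $\hat f_b$ be the third coordinate of $\hat v_{b,k_1}$. Then $|e_b(y)|\le C(1+\hat f_b(y))$ and $\int\hat f_b=1$. Thus, on the event (6),
$$Q\le CN^\epsilon\lambda^2\Big(1+\int\hat f_1\hat f_2\Big).$$
Centering $\hat f_2$ and applying Lemma 3(a) gives
$$\Big\|\int\hat f_1\hat f_2\Big\|_2\le C\big(1+\sqrt{\lambda/N}+\lambda N^{-\gamma/2}\big)\le C,$$
since $\lambda\le N^{\theta-3/2}$. This proves the claim.

A final use of Lemma 3(a) yields
$$\Big\|\int\Psi'''[e_1,e_2,e_3]\Big\|_2\le CN^\epsilon\big(\lambda N^{-1/2}+\lambda^{3/2}N^{-\gamma/2}\big).$$
The first term in parentheses is at most $C\sqrt k/N$, because $k_1^2\le CkN$. The ratio of the second to $k/N^\theta$ is of order
$$\kappa^{(\theta-3/2)/2}N^{\theta-3/2-\gamma/2}\le\kappa^{1/4}N^{-1/4}\le1 .$$
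This proves (3). ∎

#### Proof of Theorem 1: lower bound

Let $P_0$ be the law of an independent uniform sample, for which $\sigma_{ij}=0$. Put $\chi(x)=(x_i+x_j)/2$. All our examples have a marginal density of the form
$$2^{-p}\{f(y)+g(y)\chi(x)\}.\tag{7}$$
For such a density $f_Y=f$, and
$$\sigma_{ij}=c_{ij}\Big\{\int g^2/f-\Big(\int g\Big)^2\Big\},$$
where $c_{ij}=1/36$ for $i\ne j$ and $c_{ii}=1/9$.

**Step 1: The classical bounds.** Take independent observations and $f=1$. Le Cam's two-point argument with $g(y)=z(2y-1)$ and $z\in\{z_0,z_0+n^{-1/2}\}$, for a small $z_0>0$, gives the bound $c/n$.

For $\beta<1/4$, let $K=\lceil n^{2/(4\beta+1)}\rceil$. Take $g(y)=\pm z_0K^{-\beta}\sin(2\pi Ky)$, with independent uniform signs on the $K$ cells. These laws belong to $\mathcal P$ and have $\sigma_{ij}\asymp K^{-2\beta}$. The likelihood ratio of their mixture to $P_0$ has second moment
$$\mathbb E\Big(1+c'z_0^2K^{-2\beta-1}\sum_{l=1}^K\varepsilon_l\Big)^n\le\exp(z_0^4n^2K^{-4\beta-1})\le e^{z_0^4},$$
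where $0<c'\le1$ and the $\varepsilon_l$ are independent uniform signs. This gives the bound $cn^{-8\beta/(4\beta+1)}$.

The third term in the definition of $r$ matters only when $\beta<1/2$ and $\gamma<3/2$, which we now assume.

**Step 2: Sampling from a hidden population.** We use the fact that distinct draws from an independently generated population are independent. Barber (2020) uses this device for another impossibility result.

Take $U$ and $(\mathcal A_t)$ from Lemma 4, and call $1,\dots,U$ *balls*. Put $K=\lfloor(U/\log^2n)^{1/(2\beta+1)}\rfloor$ and
$$\Lambda_l(y)=K\big(1-K\operatorname{dist}(y,l/K)\big)_+,\qquad l=1,\dots,K,$$
with distance taken modulo $1$. These are densities whose average is $1$. Give ball $b$ a mark $(l_b,\varepsilon_b)\in\{1,\dots,K\}\times\{\pm1\}$.

Given the sets, generate the observations independently. If $\mathcal A_t$ is empty, draw $Z_t$ uniformly. Otherwise pick $b$ uniformly in $\mathcal A_t$ and draw $Z_t$ from $2^{-p}(1+\varepsilon_b\chi(x))\Lambda_{l_b}(y)$.

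For fixed marks the series is stationary. It satisfies Assumption 3, as one sees by conditioning on the sets. With $\vartheta=1-(1-1/U)^U\ge1/2$, its marginal density is (7), where
$$f=1-\vartheta+\frac\vartheta U\sum_b\Lambda_{l_b},\qquad g=\frac\vartheta U\sum_b\varepsilon_b\Lambda_{l_b}.$$

**Step 3: Most populations are admissible.** Draw the marks independently and uniformly. The functions $f-1$ and $g$ are linear between the points $l/K$. By Bernstein's inequality, with probability tending to one, their absolute values at all these points are at most
$$C\sqrt{K\log n/U}=o(K^{-\beta}).$$
Their suprema and $\beta$-Hölder seminorms are then $o(1)$, so Assumptions 1 and 2 hold.

Let $S_l=\sum_{b:\,l_b=l}\varepsilon_b$. The sum $\sum_lS_l^2$ has mean $U$ and variance at most $2U^2/K$. Moreover,
$$\int g^2\ge\frac1{3K}\sum_lg(l/K)^2=\frac{\vartheta^2K}{3U^2}\sum_lS_l^2,\qquad \mathbb E\Big(\int g\Big)^2\le\frac1U.$$
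With probability tending to one, the series therefore belongs to $\mathcal P$ and has $\sigma_{ij}\ge2s_n$, where $s_n=cK/U$. Call such marks good.

**Step 4: Comparison with $P_0$.** When $\mathcal A_1,\dots,\mathcal A_n$ are disjoint, no mark is used twice. Conditionally on this event, averaging over the marks gives exactly $P_0$. Hence every event $E$ of the sample satisfies
$$\sup_{\text{good marks}}P_{\text{marks}}(E)\ge cP_0(E)-o(1).$$
Take $E=\{|T|\le s_n\}$. Either under $P_0$ or under some good marks, the error of $T$ is at least $s_n$ with probability bounded below. Finally, $s_n^2\ge cn^{-4\beta u/(2\beta+1)}\log^{-7}n$. ∎

#### Proof of Theorem 2

We use the same summation as Loubes, Marteau and Solís. By Theorem 1, the retained entries of a row contribute at most $Cm\psi_n$. The others contribute at most $Cm^{-2\alpha-1}$, and nothing if $m=p$. The choice of $m$ gives the result. ∎

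#### Proof of Lemma 1

For positive semidefinite matrices and real $m\ge1$, the Lieb–Thirring inequality states that $\operatorname{tr}(BAB)^m\le\operatorname{tr}(B^mA^mB^m)$ (Araki, 1990). Applied to $A^2$ and $B$ with $m=q/4$, it bounds the Schatten norm of $AB$:
$$\|AB\|_{S_{q/2}}^{q/2}\le\operatorname{tr}(A^{q/2}B^{q/2}).$$
Each mixed word in the expansion of $(A+B)^q$ has a cyclic rotation beginning with $AB$. Hölder's inequality therefore gives
$$[A+B]_q^q\le2x^q+2^qx^{q-2}\big\{\mathbb E\operatorname{tr}(A^{q/2}B^{q/2})\big\}^{2/q}.$$

By (1), replacing $B$ by an independent copy $B'$ changes the last expectation by at most $\rho_qx^q$. The spectral decompositions and the scalar inequality $s^{q/2}t^{q/2}\le s^{q-1}t+st^{q-1}$ give
$$\mathbb E\operatorname{tr}(A^{q/2}B'^{\,q/2})\le\mathbb E\operatorname{tr}(A^{q-1}B'+AB'^{\,q-1})\le2\mu d^{1/q}x^{q-1}.$$
Choose $\rho_q$ so that $2^q(3\rho_q)^{2/q}\le1$. If $\mu d^{1/q}\le\rho_qx$, we obtain $[A+B]_q^q\le3x^q$. Otherwise $[A+B]_q\le2x\le2\mu d^{1/q}/\rho_q$. ∎

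#### Proof of Lemma 2

Let $x_q(m)$ be the largest $L^q$ norm of a sum of at most $m$ consecutive terms. Split a sum of at most $2m$ terms into two parts of length at most $m$, and remove up to $h$ terms from the start of the second. By (1),
$$x_2(2m)\le\sqrt{2+2\rho(h)}\,x_2(m)+h\|\xi_1\|_2 .$$
Take $m=2^j$ and $h=\lceil2^{j/4}\rceil$. Both $\sum_j\rho(h)$ and $\sum_jh2^{-j/2}$ converge, so iteration gives the first bound.

Now fix $h$ with $Mh^{-\gamma}\le\rho_q$. Apply Lemma 1, with $d=1$, to the Euclidean norms of the two parts:
$$x_q(2m)\le3^{1/q}x_q(m)+C\sqrt m\,\|\xi_1\|_2+h\|\xi_1\|_q .$$
Since $3^{1/q}<2^{2/q}\le\sqrt2$, iteration gives the second bound. ∎

#### Proof of Lemma 3

Lemma 2 gives $\mathbb Ee_be_b^\top\preceq CI/N$ and $\|e_b\|_4^2\le Ck/N$. Applying (1) to $\phi\phi^\top$ and $e_be_b^\top$ proves (a).

For (b), let $l$ range over the powers of two between $l_0=\sqrt N$ and $N$. Cut $I_1$ and $I_2$ into blocks of length $l$. Let $\mathbf S_l$ and $\mathbf T_l$ be the matrices whose columns $S_b$ and $T_b$ are the respective block sums of the $\xi_t$. Define
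$$G_l=\mathbf S_l^\top D\,\mathbf T_l,\qquad V_l=\mathbb E\|G_l\|_F^2,\qquad V=\max_lV_l .$$
Since $V_N=N^4\,\mathbb E\langle e_1,De_2\rangle^2$, it suffices to prove
$$V\le CN^\epsilon H,\qquad H=N^2k+N^{4-2u}k^2 .$$

**Step 1: Operator norms.** Lemma 2 gives $[S_bS_b^\top]_q\le Clk$ and $\mathbb E\mathbf S_l\mathbf S_l^\top\preceq CNI$. Treat the even and odd blocks separately. Within either family the gaps have length at least $\sqrt N$, so Lemma 1 applies at each successive doubling. We obtain
$$[\mathbf S_l\mathbf S_l^\top]_q\le CN^{2/q}(lk+Nk^{1/q}).$$
The same holds for $\mathbf T_l$. As $q$ is arbitrary, with overwhelming probability,
$$\|\mathbf S_l\|_{\rm op}^2+\|\mathbf T_l\|_{\rm op}^2\le N^\epsilon(lk+N).\tag{8}$$

**Step 2: The initial scale.** Apply Lemma 2 to the centered matrices $T_bT_b^\top$, viewed as vectors:
$$\mathbb E\|\mathbf T_l\mathbf T_l^\top-\mathbb E\mathbf T_l\mathbf T_l^\top\|_F^2\le CNlk^2.$$
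Thus $\mathbb E\|\mathbf T_l\mathbf T_l^\top\|_F^2\le C(N^2k+Nlk^2)$, and likewise for $\mathbf S_l$. Now apply (1) to $D^\top\mathbf S_l\mathbf S_l^\top D$ and $\mathbf T_l\mathbf T_l^\top$, across the gap between $I_0$ and $I_2$. The inner product of their means is at most $CN^2k$, so
$$V_l\le C(N^2k+N^{1-\gamma}lk^2).$$
In particular $V_{l_0}\le CH$.

**Step 3: Passing between scales.** Fix a power of two $m\in[l_0,N]$. For $l\le m$, let $P_l$ be the zero-one matrix indicating the pairs of $l$-blocks that are equal or adjacent and lie in the same $m$-block. Put
$$W_l=\mathbb E\operatorname{tr}(G_l^\top P_lG_lP_l).$$
Then $W_m=V_m$ and $|W_{l_0}|\le9V_{l_0}$.

For $l<m$, let $P'$ be the matrix indexed by $l$-blocks whose entries are those of $P_{2l}$ at their parent blocks. The difference $J=P'-P_l$ is a symmetric zero-one matrix supported on $|b-b'|\in\{2,3\}$. Since $W_{2l}=\mathbb E\operatorname{tr}(G_l^\top P'G_lP')$,
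$$W_{2l}-W_l=\mathbb E\operatorname{tr}(G_l^\top P'G_lJ)+\mathbb E\operatorname{tr}(G_l^\top JG_lP_l).$$
Writing $G_{\cdot b}$ for a column of $G_l$, the first term is
$$2\sum_{b<b'}J_{bb'}\,\mathbb E\big\langle D^\top\mathbf S_lP'G_{\cdot b},\,T_{b'}\big\rangle .$$
The left vector depends on observations up to the end of block $b$ of $I_2$. The right vector is centered and lies at least $l$ time units later. By (1) and the Cauchy–Schwarz inequality over $b$, the absolute value of the sum is at most
$$C\rho(l)\sqrt{Nk}\,\big(\mathbb E\|\mathbf S_l\|_{\rm op}^2\|G_l\|_F^2\big)^{1/2}.$$

The second term is $2\sum_{b<b'}J_{bb'}\mathbb E\langle S_b,D\mathbf T_lP_lG_{b'\cdot}^\top\rangle$. Its right vector depends only on block $b'$ of $I_1$ and on later observations. It therefore obeys the same bound with $\mathbf T_l$ in place of $\mathbf S_l$. These two arguments are where we need $I_0$ to lie between $I_1$ and $I_2$.

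**Step 4: Summation.** For $\sqrt N\le l\le N$,
$$l^{-2\gamma}Nk(lk+N)\le N^2k+k^2\max\{N^{2-2\gamma},N^{3/2-\gamma}\}=H .$$
By (8), $|W_{2l}-W_l|\le CN^\epsilon\sqrt{H(V+1)}$. Sum over the $O(\log N)$ scales and maximize over $m$:
$$V\le CH+CN^\epsilon\log N\sqrt{H(V+1)} .$$
Solving this inequality completes the proof. ∎

#### Proof of Lemma 4

Put $R=\lceil n\log^2n\rceil$, $\ell=\lceil\sqrt n\rceil$ and $\delta=R/U$. Put $w=0$ if $\gamma\le1/2$, and $w=n^2/(U\ell)$ otherwise. Both $\delta$ and $w$ tend to zero.

**Step 1: Construction.** Divide $\mathbb Z$ into *epochs* by a stationary renewal process. The gaps have probabilities proportional to $z^m$ on $1\le m\le R$, where $z=1-1/n$. The last point of an epoch is called a *cut*.

Independently, take independent Bernoulli variables $B_{x,h}$ of mean $n^{-2}$, for $x\in\mathbb Z$ and $\ell\le h\le R$. Set $B_{x,h}=0$ for other $h$. For $s<s'$, define
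$$d_0(s,s')=w\sum_{s-\ell<x\le s}B_{x,s'-s}.$$
A value $B_{x,h}=1$ will produce a burst of repetitions at lag $h$. Always $\mathbb Ed_0(s,s')\le1/U$, with equality if $w>0$ and $\ell\le s'-s\le R$.

Put $d(s,s')=d_0(s,s')$ if
$$\sum_{s<t\le s'}d_0(s,t)\le30w\quad\text{and}\quad\sum_{s\le t<s'}d_0(t,s')\le30w,$$
and $d(s,s')=0$ otherwise. Extend $d$ symmetrically, with zero diagonal. The sum of $d(s,\cdot)$ on either side of $s$ is at most $30w$. The values of $d$ within an interval depend only on those of $d_0$ within it. A binomial tail bound gives
$$\mathbb P\{d(s,s')\ne d_0(s,s')\}\le2(\ell R/n^2)^{30}.\tag{9}$$

Given the cuts and the variables $B$, choose a subset $\omega\subset E$ independently for each ball and each epoch $E$, with
$$\mathbb P(\omega=\{s,s'\})=\frac{d(s,s')}U,\qquad \mathbb P(\omega=\{s\})=\frac1U\Big(1-\sum_{s'\in E}d(s,s')\Big).\tag{10}$$
The remaining probability, at least $1-\delta$, goes to the empty set. Let $\mathcal A_t$ consist of the balls whose chosen subset contains $t$.

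The construction is stationary and satisfies property 1. With probability tending to $e^{-1}$, the interval $[1,n]$ lies in one epoch. Independently, the at most $2n^2$ variables $B$ that affect pairs in $[1,n]$ all vanish with probability bounded below. On these events no ball appears twice, which proves property 3.

For property 2, the following consequence of (10) is essential: **for a subinterval $I\subset E$, the law of $\omega\cap I$ is given by (10) with $I$ in place of $E$.** Let $F$ and $G$ be centered functions of $(\mathcal A_s)_{s\le0}$ and $(\mathcal A_s)_{s\ge t}$, respectively, with unit variance.

**Step 2: The contribution of the cuts.** The conditional means of $F$ and $G$ given the cuts depend only on cuts in $(-\infty,0]$ and $[t,\infty)$, respectively.

Let $-a$ be the last cut at or before $0$, and $b$ the first cut after $0$. The law of $(a,b)$ is proportional to $z^{a+b}\mathbf 1\{a+b\le R\}$. It is thus a product of geometric laws conditioned on an event of probability $1-O(z^{R/2})$. On its support, its density with respect to the product of its marginals is at most
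$$(1-z^{R-a})^{-1}(1-z^{R-b+1})^{-1}.$$
This is always at most $n^2$. It is $1+O(z^{R/2})$ when $a,b\le R/2$, an event that fails with probability $O(z^{R/2})$. The chi-square divergence from the product of the marginals is therefore at most $\zeta_n^2:=Cn^2z^{R/2}$.

By the renewal property, past and future cuts have maximal correlation at most $\zeta_n$. The cut patterns in successive windows of length $R$ form a Markov chain, since every window contains a cut. The covariance of the two conditional means is consequently at most $\zeta_n^{\lceil t/R\rceil}$ in absolute value. As $\zeta_n$ decreases faster than every power of $n$, this is at most $Mt^{-\gamma}/2$ for all $t\ge1$.

We now fix the cuts. It remains to bound the conditional maximal correlation by $Mt^{-\gamma}/2$, uniformly in the cuts.

**Step 3: Reduction to one ball.** Define
$$\mathcal E^-=(B_{x,h}:x+h\le0),\qquad\mathcal E^+=(B_{x,h}:x>t-\ell),$$
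where $\ell\le h\le R$. These families are disjoint, hence independent. Given all the variables $B$, the law of the past depends only on $\mathcal E^-$, and that of the future only on $\mathcal E^+$. If $0$ and $t$ belong to different epochs, past and future are therefore independent. This covers $t\ge R$.

Otherwise, let $I$ and $J$ be the parts of their common epoch in $(-\infty,0]$ and $[t,\infty)$. The other epochs can be averaged out of $F$ and $G$. Let $H^-$ and $H^+$ be the spaces of centered functions of $\omega\cap I$ and $\omega\cap J$ for one ball. These Hilbert spaces depend only on $\mathcal E^-$ and $\mathcal E^+$, respectively. Let $\mathcal K$ be the covariance form on $H^-\times H^+$, given all the variables $B$.

We use the tensor decomposition behind Witsenhausen's (1975) theorem. For $U$ independent balls, the form $(F,G)\mapsto\mathbb E[FG\,|\,B]$ is $(1\oplus\mathcal K)^{\otimes U}$. This is an orthogonal sum of the constant part and copies of $\mathcal K^{\otimes j}$, $j\ge1$. Write $\mathbb E'$ for expectation given $\mathcal E^-,\mathcal E^+$, and put
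$$\Gamma=\max_{1\le j\le U}\|\mathbb E'\mathcal K^{\otimes j}\|_{\rm op}.$$
Then
$$|\operatorname{Cov}(F,G\,|\,\mathcal E^-,\mathcal E^+)|\le\Gamma\,\big(\mathbb E[F^2|\mathcal E^-]\ \mathbb E[G^2|\mathcal E^+]\big)^{1/2}.$$
The variables $\mathbb E'F$ and $\mathbb E'G$ are independent, and so are the two conditional second moments. By the Cauchy–Schwarz inequality, the maximal correlation given the cuts is at most $\|\Gamma\|_2$.

**Step 4: A bound at every lag.** Let $\varphi\in H^-$ have unit norm. Put
$$\varphi_0=\varphi-\varphi(\varnothing),\qquad T\varphi=\big(U^{-1/2}\varphi_0(\{s\})\big)_{s\in I}.$$
We have $(\mathbb E\varphi_0)^2\le\delta\,\mathbb E\varphi_0^2$, and each singleton has probability at least $1/(2U)$. Hence
$$\mathbb E\varphi_0^2\le2,\qquad|\mathbb E\varphi_0|\le\sqrt{2\delta},\qquad|T\varphi|\le2 .$$
Here the expectations refer to the law of one ball. Use the same notation for a unit vector $\psi\in H^+$, and regard $d$ as a matrix on $I\times J$. By (10),
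$$\mathcal K(\varphi,\psi)=\langle T\varphi,d\,T\psi\rangle-\mathbb E\varphi_0\,\mathbb E\psi_0 .\tag{11}$$
Given $\mathcal E^-,\mathcal E^+$, only $d$ is random in this formula.

Let $m_j$ be the largest value of $\mathbb E'S^j$, where $S$ ranges over the row and column sums of $d$. Schur's test and Hölder's inequality give $\|\mathbb E'd^{\otimes j}\|_{\rm op}\le m_j$. Expanding the tensor power of (11) and using $m_i\le m_j^{i/j}$ for $i\le j$, we get
$$\|\mathbb E'\mathcal K^{\otimes j}\|_{\rm op}\le(2\delta+4m_j^{1/j})^j\le(4\delta)^j+8^jm_j .$$
Since $m_{j+1}\le30w\,m_j$ and $\delta,w\to0$,
$$\Gamma\le C(\delta+m_1),\qquad\max_{j\ge2}\|\mathbb E'\mathcal K^{\otimes j}\|_{\rm op}\le C(\delta^2+m_2).\tag{12}$$

At most $2\ell R$ variables of $\mathcal E^-\cup\mathcal E^+$ enter $d_0$ on $I\times J$. If they all vanish, then $m_1\le\delta$. Otherwise $m_1\le30w$, and this case has probability at most $2\ell R/n^2$. Thus
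$$\|\Gamma\|_2\le C\big(\delta+w\sqrt{\ell R}/n\big).\tag{13}$$

If $\gamma\le1/2$, the right side is $O(n^{-\gamma}\log^{-3}n)=o(R^{-\gamma})$, and the proof is complete. If $\gamma>1/2$, then
$$\delta\asymp n^{-1/4-\gamma/2}\log^{-3}n,\qquad w\asymp n^{1/4-\gamma/2}\log^{-5}n .\tag{14}$$
In this case (13) is $o(\ell^{-\gamma})$, which settles $t<\ell$.

**Step 5: Cancellation at long lags.** Let $\gamma>1/2$ and $\ell\le t<R$. No variable of $\mathcal E^-\cup\mathcal E^+$ now enters $d_0$ on $I\times J$. Consequently $\mathbb E'd_0=1/U$ entrywise, and $m_2\le\delta^2+w\delta$. Also, (9) and $d_0\le n$ give $\mathbb E\|d-d_0\|_F^2\le n^{-4}$.

Put $\lambda(\varphi)=U^{-1}\sum_{s\in I}\varphi_0(\{s\})$, so that $|\lambda(\varphi)|\le2\sqrt\delta$, and define $\lambda(\psi)$ similarly. From (11),
$$\mathbb E'\mathcal K(\varphi,\psi)=\langle T\varphi,\mathbb E'(d-d_0)\,T\psi\rangle+\lambda(\varphi)\lambda(\psi)-\mathbb E\varphi_0\,\mathbb E\psi_0 .$$
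The last two terms nearly cancel. Indeed, (10) gives
$$\mathbb E\varphi_0-\lambda(\varphi)=\frac1U\sum_{\substack{s<s'\\ s,s'\in I}}d(s,s')\big\{\varphi_0(\{s,s'\})-\varphi_0(\{s\})-\varphi_0(\{s'\})\big\}.$$
By the Cauchy–Schwarz inequality and the bounds $\mathbb E\varphi_0^2\le2$, $|T\varphi|\le2$ and $\sum_{s'}d(s,s')\le60w$, its absolute value is at most $C\sqrt{\pi_I}$, where
$$\pi_I=\frac1U\sum_{\substack{s<s'\\ s,s'\in I}}d(s,s'),\qquad\mathbb E\pi_I\le\delta^2 .$$
The same holds on $J$. Therefore
$$\|\mathbb E'\mathcal K\|_{\rm op}\le4\|\mathbb E'(d-d_0)\|_F+C\sqrt\delta\,(\sqrt{\pi_I}+\sqrt{\pi_J}).$$
Combining this with (12), (14) and $\gamma<3/2$ yields
$$\|\Gamma\|_2\le C\big(w\delta+\delta^{3/2}+n^{-2}\big)=o(R^{-\gamma}).$$
This proves property 2 at the remaining lags. ∎
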